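# Closing the Minimax Gap in Reinforcement Learning from Adversarial Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular Markov decision processes (MDPs) in which the learner plays a pair of arms at each state, sees only which arm won, and is evaluated by adversarially changing Borda scores. The known upper and lower bounds on the regret differ by polynomial factors, even for known transitions. We determine the minimax regret up to logarithmic factors. With horizon $H$, $S$ states, $K$ arms, and $T$ episodes, it is $H(SK)^{1/3}T^{2/3}$ for known transitions and $H(SK)^{1/3}T^{2/3}+HK\sqrt{ST}$ for unknown transitions, both capped at $HT$. These rates hold for every $T$ and improve both the earlier upper bounds and the earlier lower bound. Our algorithm is policy optimization with regularized $Q$-functions. We show that the second moment that controls its stability also pays for the errors of estimated Bellman backups, and we use the locality of its updates to learn the transitions without a burn-in term.

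## 1 Introduction

We study online learning in episodic tabular MDPs with adversarial preferences. In many applications a user can say which of two options is better but cannot assign a numerical loss to either. Tsuchiya, Ito, and Luo (2025) model this by *preference-based MDPs*. At each state the learner selects two of $K$ arms, observes one noisy comparison, and moves to a state that depends on the selected pair. An arm is valued by its Borda score, the probability that it beats a uniformly random arm. Preferences may change arbitrarily across the $T$ episodes, and the learner competes with the best fixed policy.

The difficulty is that comparing two good arms says little about their Borda scores. The learner has to pay for other comparisons, which forces regret of order $T^{2/3}$ even with one state (Saha et al., 2021). In an MDP, these comparisons also change the states that the learner visits next.

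Tsuchiya et al. (2025) prove a lower bound of $\Omega((H^2SK)^{1/3}T^{2/3})$ and give two algorithms. Global optimization over occupancy measures attains $\widetilde O((H^2S^2K)^{1/3}T^{2/3})$ for known transitions. Policy optimization attains $\widetilde O((H^6SK^5)^{1/3}T^{2/3})$ and extends to unknown transitions. The first bound misses the lower bound in $S$, and the second misses it in $H$ and $K$. The following question has remained open.

> *What is the minimax regret of learning from adversarial preferences, and how much do unknown transitions add to it?*

### 1.1 Contributions of this paper

We answer both parts up to logarithmic factors. For known transitions, we prove a regret bound of $3H(SK\log K)^{1/3}T^{2/3}$ (Theorem 5.1). For unknown transitions, we prove $\widetilde O(H(SK)^{1/3}T^{2/3}+HK\sqrt{ST})$, with no further additive term (Theorem 5.2). We give matching lower bounds for all $T\ge1$, $K\ge2$, $H\ge3$, and $S\ge4H$ (Theorem 6.1).

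The $T^{2/3}$ term improves the earlier global optimization bound by $(S/H)^{1/3}$ and the earlier policy optimization bound by $HK^{4/3}$. The lower bound rises by $H^{1/3}$. Unknown transitions change the rate only when $T\lesssim SK^4$. Table 1 summarizes the results.

**Table 1.** Regret in preference-based MDPs with Borda scores, up to logarithmic factors. Lower-order terms of earlier upper bounds are omitted.

| Reference | Known transitions | Unknown transitions |
|---|---|---|
| Tsuchiya et al. (2025), global optimization | $(H^2S^2K)^{1/3}T^{2/3}$ | — |
| Tsuchiya et al. (2025), policy optimization | $(H^6SK^5)^{1/3}T^{2/3}$ | $(H^6SK^5)^{1/3}T^{2/3}$ |
| Tsuchiya et al. (2025), lower bound | $(H^2SK)^{1/3}T^{2/3}$ | $(H^2SK)^{1/3}T^{2/3}$ |
| **This work, upper and lower bounds** | $(H^3SK)^{1/3}T^{2/3}$ | $(H^3SK)^{1/3}T^{2/3}+HK\sqrt{ST}$ |

Our starting point is an idea of Li and Tsuchiya (2026a) for numerical losses. They update the policy with regularized $Q$-functions and bound the stability of all local updates together by the second moment of the estimated loss of a trajectory. We collect at most one exploratory comparison per episode, so the estimate from one episode has no cross terms between layers. This already gives the optimal rate for known transitions.

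Unknown transitions need more. With $K^2$ actions, standard confidence sets cost $\widetilde O(HSK\sqrt T)$, which exceeds the minimax rate until $T$ is of order $(SK)^4$. We avoid this cost through two properties of regularized $Q$-functions. First, the same second moment also bounds the total variance of the next-state values (Lemma 4.2), so it pays for variance-dependent backup errors. Second, the values on one layer are computed only from later layers. We collect the exploratory comparisons with a fixed mixture of policies, which preserves this one-way dependence. A counting argument then shows that empirical backups are accurate on average over state-action pairs, and a held-out sample detects the pairs where they are not.

## 2 Related work

**Preference feedback.** Saha et al. (2021) show that adversarial dueling bandits with Borda scores have minimax regret $\widetilde\Theta(K^{1/3}T^{2/3})$. They estimate a score by drawing the opponent at random, as we do. Tsuchiya et al. (2025) introduce the MDP model and prove the bounds in Table 1, which are the best we know of. Estimating losses from a random subset of rounds is standard in label-efficient prediction (Cesa-Bianchi et al., 2005).

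**Adversarial MDPs with unknown transitions.** For numerical bandit feedback and $A$ actions, Jin et al. (2020) obtain $\widetilde O(HS\sqrt{AT})$. Kulkarni et al. (2026) reach the optimal dependence on $S$, and Levy et al. (2026) obtain $\widetilde O(H^{7/4}\sqrt{SAT})$ for every $T$. Li and Tsuchiya (2026b) attain the optimal leading term $H\sqrt{SAT}$ with a polynomial burn-in term; see also Zhang (2026). Under full information, Tiapkin et al. (2025) use the backward structure of policy optimization to obtain a $\sqrt S$ dependence, and Schlisselberg et al. (2026) sharpen the horizon dependence by a variance-aware analysis. We rely on the same backward structure. All these algorithms observe the losses that they incur, which is impossible here.

**Regularized $Q$-functions.** Regularized backups and their relation to mirror descent are studied by Neu et al. (2017) and Geist et al. (2019). Their use for a joint stability bound under adversarial losses is due to Li and Tsuchiya (2026a). Our Lemma 4.1 is their penalty argument. Lemma 4.2 combines their stability bound with a law of total variance of the kind used by Azar et al. (2017).

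**Sample reuse and exploration.** Zhang et al. (2024) remove the burn-in term in stochastic MDPs by a union bound over the times at which counts double. We use their idea for the training samples. Unlike in their setting, optimism is needed here against value functions that change with the data. We obtain it by checking each estimate on a holdout that reveals few bits, a device from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015; Rogers et al., 2020). Our exploration phase uses inverse-count rewards as in Ménard et al. (2021), with a coverage objective similar to that of Li et al. (2024).

## 3 Preliminaries

The state space $\mathcal S$ consists of nonempty disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, followed by a terminal layer $\mathcal S_H=\{s_H\}$ that is not counted in $S=|\mathcal S|$. Thus $H\le S$. The action set is $\mathcal A=[K]\times[K]$ with $K\ge2$, and $A=K^2$. For $s\in\mathcal S_h$, the kernel $P(\cdot\mid s,a)$ is a distribution on $\mathcal S_{h+1}$. A policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. It visits $s$ and $(s,a)$ with probabilities $q^\pi(s)$ and $q^\pi(s,a)$.

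Before the interaction, an oblivious adversary fixes preferences $W_t(s,i,j)\in[0,1]$ for $t\in[T]$, with $W_t(s,i,j)+W_t(s,j,i)=1$. The Borda scores and losses are

$$
b_t(s,i)=\frac1K\sum_{j=1}^KW_t(s,i,j),\qquad \ell_t(s,(i,j))=1-\frac{b_t(s,i)+b_t(s,j)}2 .
$$

Averaging over $j\ne i$ instead only multiplies the regret by $K/(K-1)$.

In episode $t$, the learner chooses a policy $\mu_t$, possibly at random, and executes it. It observes the trajectory. At each visited $(s,(i,j))$, it also observes an independent outcome $o\sim\mathrm{Ber}(W_t(s,i,j))$. It does not observe losses. The regret is

$$
\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T\langle q^{\mu_t}-q^{\pi^\circ},\ell_t\rangle\Big],\qquad \pi^\circ\in\arg\min_\pi\sum_{t=1}^T\langle q^\pi,\ell_t\rangle .
$$

Every algorithm has $\mathrm{Reg}_T\le HT$.

**Additional notation.** Let $\iota=\log(8SAT)>2$ and $[z]_+=\max\{z,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. For a distribution $p$ and a function $x$, let $px$ and $\mathrm{Var}_p(x)$ be the mean and variance. For $p=P(\cdot\mid s,a)$, we write these as $Px(s,a)$ and $\mathbb Vx(s,a)$. The expected sum of $f$ from state $s$ under $\pi$ is $V^\pi(s;f)$. Telescoping along a trajectory shows that every function $X$ with $X(s_H)=0$ satisfies

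$$
\sum_{s,a}q^\pi(s,a)\big(X(s)-PX(s,a)\big)=X(s_0).\tag{1}
$$

## 4 Regularized $Q$-functions with inexact backups

In this section, we extend the analysis of Li and Tsuchiya (2026a) to backups that need not come from a transition kernel. A *backup* $\mathsf B$ receives a pair $(s,a)\in\mathcal S_h\times\mathcal A$ and a query $x:\mathcal S_{h+1}\to[0,1]$. It answers with an estimate $\mathsf B(s,a;x)\in[0,1]$ of $Px(s,a)$.

Fix a policy $\pi$ with full support, a function $f\ge0$ on $\mathcal S\times\mathcal A$, and $\eta>0$. Starting from $V(s_H)=0$, define backward over the layers

$$
Q(s,a)=f(s,a)+\frac1\eta\mathsf B(s,a;\eta V),\qquad
V(s)=\min\Big\{\frac1\eta,\ -\frac1\eta\log\sum_a\pi(a\mid s)e^{-\eta Q(s,a)}\Big\}.\tag{2}
$$

The cap at $1/\eta$ keeps the queries in $[0,1]$. The updated policy is

$$
\pi^+(a\mid s)\propto\pi(a\mid s)e^{-\eta Q(s,a)}.\tag{3}
$$

We call $\zeta=f+PV-Q$ the *backup error*. By (1), every policy $\pi'$ satisfies

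$$
\langle q^{\pi'},f\rangle-V(s_0)=\sum_{s,a}q^{\pi'}(s,a)\big(Q(s,a)-V(s)+\zeta(s,a)\big).\tag{4}
$$

### 4.1 Penalty

**Lemma 4.1.** *If $\zeta\ge0$, then*

$$
V(s_0)-\langle q^{\pi^\circ},f\rangle\le\frac1\eta\sum_{s,a}q^{\pi^\circ}(s,a)\log\frac{\pi^+(a\mid s)}{\pi(a\mid s)} .
$$

*Proof.* By (2) and (3), $V(s)-Q(s,a)\le\eta^{-1}\log(\pi^+(a\mid s)/\pi(a\mid s))$. Apply (4) with $\pi'=\pi^\circ$. ∎

### 4.2 Joint bound on stability and variance

For a trajectory $(s_h,a_h)_{h<H}$ of $\pi$ under the true kernel, let

$$
\Phi(\pi,f)=\mathbb E\Big[\Big(\sum_{h<H}f(s_h,a_h)\Big)^2\Big]=\big\langle q^\pi,\ f^2+2f\,PV^\pi(\cdot\,;f)\big\rangle .
$$

The negative variance term in the next lemma will absorb the backup errors.

**Lemma 4.2.** *If $\zeta\ge0$, then*

$$
\langle q^\pi,f\rangle-V(s_0)\le\frac\eta2\Phi(\pi,f)+\Big\langle q^\pi,\ \zeta-\frac\eta2\mathbb VV\Big\rangle .
$$

*Proof.* Let $\varphi(z)=z-\eta z^2/2$. The function $y\mapsto\varphi(-\eta^{-1}\log y)$ has second derivative $\log y/(\eta y^2)$, so it is concave on $(0,1]$. Since $Q\ge0$, Jensen's inequality gives

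$$
\sum_a\pi(a\mid s)\varphi(Q(s,a))\le\varphi\Big(-\frac1\eta\log\sum_a\pi(a\mid s)e^{-\eta Q(s,a)}\Big)\le\varphi(V(s)),
$$

where the last step holds because $\varphi$ is maximized at $1/\eta$. Multiply by $q^\pi(s)$, sum over $s$, and apply (1) to $X=V^2$. This gives

$$
\begin{aligned}
\sum_{s,a}q^\pi(s,a)\big(Q(s,a)-V(s)\big)
&\le\frac\eta2\sum_{s,a}q^\pi(s,a)\big(Q(s,a)^2-V(s)^2\big)\\
&=\frac\eta2\Big(\big\langle q^\pi,\ Q^2-(PV)^2-\mathbb VV\big\rangle-V(s_0)^2\Big).
\end{aligned}
$$

We have $0\le Q\le f+PV$, and Jensen's inequality gives $V(s)\le\sum_a\pi(a\mid s)Q(s,a)$. Backward induction yields $V\le V^\pi(\cdot\,;f)$. Hence $Q^2-(PV)^2\le f^2+2f\,PV^\pi(\cdot\,;f)$. Substituting into (4) with $\pi'=\pi$ proves the claim. ∎

## 5 Main algorithm

This section presents the algorithm, states its guarantees, and analyzes its regret.

### 5.1 Algorithm design

The learner updates its policy once per block of $\tau$ episodes. A random fraction $\rho$ of the episodes are *probes*. A probe reaches a random layer with a roll-in policy and compares two random arms there.

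---

**Algorithm 1: Policy optimization with probes**

**Require:** $\tau,\rho,\eta$, a backup $\mathsf B$, distributions $\mathcal D_m$ over roll-in policies, and weights $\bar d_m(s)>0$. Let $\pi_1$ be uniform.

For each block $m=1,2,\dots$:

1. In each episode $t$ of the block, independently do the following.
   - With probability $1-\rho$, execute $\pi_m$ and set $y_t=0$.
   - Otherwise draw $\nu\sim\mathcal D_m$ and a uniform layer $h\in\{0,\dots,H-1\}$. Execute the policy that is uniform on layer $h$ and equals $\nu$ elsewhere. If it plays $(i,j)$ at $s\in\mathcal S_h$ with outcome $o$, set
   $$y_t(s,i)=\frac{HK(1-o)}{\rho\,\bar d_m(s)},$$
   and set all other entries of $y_t$ to zero.
2. Set $f_m(s,(i,j))=\frac1{2\tau}\sum_{t\in\text{block }m}\big(y_t(s,i)+y_t(s,j)\big)$.
3. Compute $Q_m,V_m$ from $(\pi_m,f_m)$ by (2), and set $\pi_{m+1}=\pi_m^+$ by (3).

---

**Known transitions.** We use $\mathsf B(s,a;x)=Px(s,a)$, roll in with $\pi_m$ itself, and set $\bar d_m(s)=q^{\pi_m}(s)$. We discard the states that no policy reaches. The remaining weights are positive because $\pi_m$ has full support.

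**Unknown transitions.** We use the following backup. It makes a guess from training samples and lowers the guess until validation samples confirm that it is optimistic.

---

**Algorithm 2: Validated backup**

A fair coin marks each episode that is not a probe as *training* or *validation*. Let $L=400\iota^2$. Each pair $(s,a)$ keeps a multiplier $\beta$, initially $1$, and its number $N$ of training visits. Its *sample size* $n$ is $0$ if $N<8\iota$, and otherwise is the largest power of two that is at most $N/4$.

On a query $x$ at $(s,a)$:

1. If $n=0$, or the pair has fewer than $n$ validation visits, answer $0$.
2. Let $\hat p$ and $\tilde p$ be the empirical distributions of the first $n$ training successors and the first $n$ validation successors of $(s,a)$. Define
$$G(\beta)=\Big[\hat px-\tfrac3{16}\mathrm{Var}_{\hat p}(x)-\tfrac\beta n\Big]_+,\qquad \widetilde G=\Big[\tilde px-\tfrac1{16}\mathrm{Var}_{\tilde p}(x)-\tfrac Ln\Big]_+ .$$
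3. While $G(\beta)>\widetilde G$, double $\beta$. Keep the new $\beta$ and answer $G(\beta)$.

---

The answer is $G(\beta)$ rather than $\widetilde G$, so the validation samples affect it only through the times at which $\beta$ doubles.

The roll-in distribution is built in an initial phase and never changed. Let

$$
\varepsilon=\max\Big\{\Big(\frac{SK}T\Big)^{1/3},\ K\sqrt{\frac ST}\Big\},\qquad T_0=\lceil\varepsilon T\rceil,\qquad c=\frac{\iota\varepsilon}S,\qquad \kappa=cT_0 .
$$

We may assume $\varepsilon\le1/2$, since otherwise every algorithm has regret at most $2\varepsilon HT$. These definitions give

$$
\frac{SK}{\varepsilon^2}\le\varepsilon T,\qquad \frac{SA}\varepsilon\le\varepsilon T,\qquad T_0\le2\varepsilon T,\qquad \kappa\ge A\iota.\tag{5}
$$

---

**Algorithm 3: Construction of the roll-in distribution**

For $m=1,\dots,T_0$:

1. Let $n_m(s,a)$ be the current sample sizes, and set $r_m(s)=\kappa/(\kappa+\sum_an_m(s,a))$.
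2. Starting from $U_m(s_H)=0$, compute backward
$$U_m(s)=\min\Big\{1,\ r_m(s)+\max_a\big(1-\mathsf B(s,a;1-U_m)\big)\Big\}.$$
3. For one episode, execute the policy $\nu_m$ that takes a maximizing action at each state, with ties broken in a fixed order.

Let $C(s)$ be the number of these episodes that visit $s$. Return the uniform distribution $\mathcal D$ on $\nu_1,\dots,\nu_{T_0}$ and the weights $\bar d(s)=(C(s)/T_0+Hc)/(1-\varepsilon)$.

---

We first run Algorithm 3. We then run Algorithm 1 on the remaining episodes with $\mathcal D_m=\mathcal D$ and $\bar d_m=\bar d$. Each phase uses its own copy of Algorithm 2, starting with no samples.

### 5.2 Regret upper bounds

**Theorem 5.1.** *For known transitions, Algorithm 1 with $\tau=1$, $\rho=\min\{1,(SK\log K/T)^{1/3}\}$, and $\eta=2\log K/(\rho T)$ satisfies*

$$
\mathrm{Reg}_T\le3H(SK\log K)^{1/3}T^{2/3}.
$$

**Theorem 5.2.** *For unknown transitions, Algorithm 3 followed by Algorithm 1 with $\tau=\lceil SK/(\varepsilon H)\rceil$, $\rho=\varepsilon$, and $\eta=\varepsilon/H$ satisfies, for every $T$,*

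$$
\mathrm{Reg}_T\lesssim\Big(H(SK)^{1/3}T^{2/3}+HK\sqrt{ST}\Big)\log^3(8SK^2T).
$$

Both algorithms run in polynomial time and use only dynamic programming over the layers.

### 5.3 Regret analysis

Let $M$ be the number of complete blocks, and let $\bar\ell_m$ be the average loss in block $m$. A probe costs at most $H$. The regret against $\pi^\circ$ in these blocks is therefore at most $\rho HT$ plus the expectation of

$$
\underbrace{\tau\sum_{m=1}^M\langle q^{\pi_m},\bar\ell_m-f_m\rangle}_{\mathrm{BIAS}_1}
+\underbrace{\tau\sum_{m=1}^M\langle q^{\pi_m}-q^{\pi^\circ},f_m\rangle}_{\mathrm{REG}}
+\underbrace{\tau\sum_{m=1}^M\langle q^{\pi^\circ},f_m-\bar\ell_m\rangle}_{\mathrm{BIAS}_2}.\tag{6}
$$

We begin with the estimator. Let $\mathbb E_m$ denote expectation given the history before block $m$, and define

$$
d_m(s)=\mathbb E_{\nu\sim\mathcal D_m}[q^\nu(s)],\qquad \Gamma_m=\sum_s\frac{q^{\pi_m}(s)}{\bar d_m(s)} .
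$$

**Lemma 5.3 (Moments of the estimator).** *If $d_m\le\bar d_m$, then*

$$
\mathbb E_m[f_m(s,a)]=\frac{d_m(s)}{\bar d_m(s)}\bar\ell_m(s,a),\qquad
\mathbb E_m[\Phi(\pi_m,f_m)]\le\Big(1-\frac1\tau\Big)H^2+\frac{HK\Gamma_m}{\rho\tau}.
$$

*Proof.* An episode probes $s$ with first arm $i$ with probability $\rho d_m(s)/(HK)$. The second arm is uniform, so on this event $1-o$ has mean $1-b_t(s,i)$. This proves the first claim, and it also gives $\mathbb E_m[y_t(s,i)^2]\le HK/(\rho\bar d_m(s))$.

Fix a path $(s_h,(i_h,j_h))_{h<H}$, and let $Z_t=\frac12\sum_h(y_t(s_h,i_h)+y_t(s_h,j_h))$. At most one layer contributes to $Z_t$, so

$$
\mathbb E_m[Z_t]\le H,\qquad \mathbb E_m[Z_t^2]\le\frac{HK}\rho\sum_h\frac1{\bar d_m(s_h)} .
$$

The sum of $f_m$ along the path is $\tau^{-1}\sum_tZ_t$, and the $Z_t$ of a block are conditionally independent. Expanding the square and averaging over a path drawn from $\pi_m$ proves the second claim. ∎

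The next two lemmas concern unknown transitions and are proved in Appendix A. Call the $m$-th backward pass of either phase *round $m$*. The *current policy* is $\nu_k$ in episode $k$ of Algorithm 3, and $\pi_k$ throughout block $k$ of Algorithm 1. Let $n_m(s,a)$ be the sample size in round $m$. Let $\bar N_m(s,a)$ be the sum of the current policy's occupancy of $(s,a)$ over the episodes of the phase that precede round $m$.

**Lemma 5.4 (Accuracy of the backups).** *Consider Algorithm 3, or Algorithm 1 conditioned on any outcome of Algorithm 3. With probability at least $1-4/T$, there is $w\ge0$ with $\sum_{s,a}w(s,a)\lesssim SA\iota^2$ such that, in every round $m$ and at every pair $(s,a)$, the query $x$ satisfies*

$$
0\le Px(s,a)-\mathsf B(s,a;x)\le\frac14\mathbb Vx(s,a)+u_m(s,a),\qquad u_m(s,a)=\frac{w(s,a)}{n_m(s,a)+\iota},\tag{7}
$$

*and the sample size satisfies*

$$
1+\bar N_m(s,a)\le73\big(n_m(s,a)+\iota\big).\tag{8}
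$$

A guarantee for all queries at once would need $w(s,a)$ to grow with the size of the next layer. Here the average of $w$ is polylogarithmic.

**Lemma 5.5 (Coverage).** *Let $d(s)=\mathbb E_{\nu\sim\mathcal D}[q^\nu(s)]$. With probability at least $1-5/T$, the output of Algorithm 3 satisfies*

$$
0\le1-\frac{d(s)}{\bar d(s)}\le2\varepsilon+\frac{2Hc}{\bar d(s)}\quad\text{for all }s,\qquad
\max_\pi\sum_s\frac{q^\pi(s)}{\bar d(s)}\lesssim S\iota^2 .
$$

We will also use an elementary inequality. If $z_m\ge0$ and $\sum_mz_m\le T$, then comparison with an integral gives

$$
\sum_m\frac{z_m}{1+\sum_{k\le m}z_k}\le\log(1+T)\le\iota.\tag{9}
$$

If every $z_m\le1$, then replacing $k\le m$ by $k<m$ at most doubles the left side.

**Lemma 5.6 (Bound on REG).** *For known transitions,*

$$
\mathrm{REG}\le\frac{\tau H\log A}\eta+\frac{\eta\tau}2\sum_{m=1}^M\Phi(\pi_m,f_m).
$$

*For unknown transitions, the same bound holds on the event of Lemma 5.4 with an additional term $O(SA\iota^3/\eta)$.*

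*Proof.* In both cases the backup errors $\zeta_m$ are nonnegative. Summing Lemma 4.1 over the blocks gives

$$
\sum_m\big(V_m(s_0)-\langle q^{\pi^\circ},f_m\rangle\big)\le\frac1\eta\sum_{s,a}q^{\pi^\circ}(s,a)\log\frac{\pi_{M+1}(a\mid s)}{\pi_1(a\mid s)}\le\frac{H\log A}\eta .
$$

For known transitions $\zeta_m=0$, and Lemma 4.2 completes the proof.

For unknown transitions, (7) with $x=\eta V_m$ gives $\zeta_m\le\frac\eta4\mathbb VV_m+u_m/\eta$. Lemma 4.2 absorbs the variance, so

$$
\langle q^{\pi_m},f_m\rangle-V_m(s_0)\le\frac\eta2\Phi(\pi_m,f_m)+\frac1\eta\langle q^{\pi_m},u_m\rangle .
$$

Round $m$ follows block $m$, and hence $\bar N_m=\tau\sum_{k\le m}q^{\pi_k}$. By (8) and (9),

$$
\tau\sum_m\langle q^{\pi_m},u_m\rangle\le73\,\iota\sum_{s,a}w(s,a)\lesssim SA\iota^3 .
$$

Adding these bounds proves the claim. ∎

Substituting Lemmas 5.3, 5.5, and 5.6 into (6) proves both theorems. Appendix A gives the calculation.

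## 6 Regret lower bounds

In this section, we show that every term in the upper bounds is necessary.

**Theorem 6.1.** *Let $K\ge2$, $H\ge3$, $S\ge4H$, and $T\ge1$. For every algorithm that is given $P$, there is an instance with*

$$
\mathrm{Reg}_T\gtrsim H\min\big\{T,\ (SK)^{1/3}T^{2/3}\big\}.
$$

*For every algorithm that is not given $P$, there is an instance with*

$$
\mathrm{Reg}_T\gtrsim H\min\big\{T,\ (SK)^{1/3}T^{2/3}+K\sqrt{ST}\big\}.
$$

*In both cases, the preferences can be the same in all episodes.*

In the first construction, each of about $S$ states may hide an arm that is better by $\alpha$. Every informative comparison sends the learner to a chain of poor states and costs order $H$. Finding the hidden arms then costs about $HSK/\alpha^2$, while ignoring them costs about $\alpha HT$. The term $HK\sqrt{ST}$ comes from expressing the usual hard transition structure (Jin et al., 2018; Domingues et al., 2021) with Borda scores and $K^2$ actions. The proof is in Appendix B.

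## 7 Conclusion

We determined the minimax regret of preference-based MDPs with Borda scores, up to logarithmic factors, for known and unknown transitions and for every number of episodes. Regularized $Q$-functions give the optimal horizon dependence, and their locality lets the transitions be learned without a burn-in term. Our results concern expected regret against an oblivious adversary. The exact logarithmic factors and the case of adaptive adversaries with unknown transitions remain open.

## AI use statement

This paper, including its proofs, was written by an AI model.

## Appendix A Proofs deferred from Section 5

### Proof of Lemma 5.4

For a distribution $p$, an empirical distribution $\hat p$ of $n$ draws from it, and a function $x$ with values in $[0,1]$, define

$$
\mathrm{dev}(\hat p,x)=n\Big[|\hat px-px|+|\mathrm{Var}_{\hat p}(x)-\mathrm{Var}_p(x)|-\tfrac1{16}\mathrm{Var}_p(x)\Big]_+ .
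$$

For fixed $x$, Lemma C.1 gives $\Pr(\mathrm{dev}(\hat p,x)>74y)\le4e^{-y}$.

**Step 1: Probability space and locality.** For each pair $(s,a)$, draw in advance a training tape and a validation tape. The tapes are independent i.i.d. sequences from $P(\cdot\mid s,a)$. The $k$-th training or validation visit to $(s,a)$ moves to the $k$-th entry of the corresponding tape. This generates the correct law.

Let $\omega$ collect the marks, the random numbers used to sample actions, and everything that happens in probes. Probes use the fixed distribution $\mathcal D$ and oblivious preferences, and their transitions are drawn separately. Thus $\omega$ is independent of the tapes, and it determines every $f_m$.

In both phases, the current policy is determined by $\omega$ and by the sample sizes and answers so far. Moreover, both phases have the following property.

> **Locality.** The query at a pair of layer $h$ in round $m$ is a fixed function of $\omega$, the sample sizes of all pairs in rounds $1,\dots,m$, and the answers at layers $h+1,\dots,H-1$ in those rounds.

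In Algorithm 3, $U_m(s')$ is computed from the sample sizes and answers at $s'$. In Algorithm 1, $\pi_m(\cdot\mid s')$ and $V_m(s')$ are computed from $f_1,\dots,f_m$ and the answers at $s'$. This verifies locality.

**Step 2: Counts.** Fix a pair, and let $N'$ be its number of validation visits. Given the observed past, a training visit and a validation visit have the same probability. Since $(\sqrt2+\frac12)/2\le1$, the process $2^{N/2-N'}$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-1/T$, all pairs satisfy $N'\ge N/2-2\iota$ at all times. Then $N\ge8\iota$ implies $N'\ge N/4\ge n$, so validation samples are never missing.

The conditional probability of a training visit is at least a quarter of the current policy's occupancy, because $\rho\le1/2$. A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb E[e^{-X}]\le e^{-p/2}$. Hence $\exp(\bar N/8-N)$ is a supermartingale, where $\bar N$ is the running sum of occupancies. With probability at least $1-1/T$, all pairs satisfy $\bar N\le8N+8\iota$ at all times. Together with $N\le8(n+\iota)$, this gives (8).

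Define the *ideal run* to read the first $n$ entries of a validation tape whether or not they have been observed. On the first event above, it coincides with the real run. In the ideal run, the trajectories of validation episodes affect nothing. The remaining steps concern the ideal run.

**Step 3: Records.** The *record* of a pair is the sequence of its values $(n,\beta)$ at the end of each round. Both coordinates are nondecreasing. The multiplier doubles only when $G(\beta)>0$, which requires $\beta<n\le T/4$. Thus each coordinate is zero or a power of two that is at most $T$. Such a sequence is determined by the first round, if any, in which it reaches each power of two. There are at most $T$ rounds, so the number of possible records is at most

$$
(T+1)^{2(1+\log_2T)}\le e^{3\iota^2}.
$$

**Step 4: Validation samples.** Fix a pair $(s,a)$ and a possible record $R$. Modify the ideal run so that this pair takes $(n,\beta)$ from $R$ and skips the comparison with $\widetilde G$. The modified run never reads the validation tape of $(s,a)$, so its queries are independent of that tape. If $R$ is the realized record, the two runs coincide.

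Apply Lemma C.1 with $y=5\iota^2$, and take a union bound over pairs, records, and rounds. The failure probability is at most $4SATe^{-2\iota^2}\le1/T$. Outside this event, every query of the ideal run with $n>0$ satisfies

$$
\mathrm{dev}(\tilde p,x)\le L.\tag{10}
$$

**Step 5: Training samples.** Fix a list $\mathbf R$ of one record per pair, and force all pairs to follow it. By locality and backward induction, the queries at layer $h$ are then functions of $\omega$ and the training tapes of layers $h+1,\dots,H-1$.

Let $\xi^{\mathbf R}(s,a)$ be the largest value of $\mathrm{dev}(\hat p,x)$ at $(s,a)$ over the rounds with $n>0$, or zero if there are none. Given $\omega$ and the training tapes of later layers, these variables are independent across the pairs of layer $h$. Each satisfies $\Pr(\xi^{\mathbf R}(s,a)>74y)\le4Te^{-y}$. The conditional mean of $\exp(\xi^{\mathbf R}(s,a)/148)$ is therefore at most

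$$
1+\int_0^\infty\tfrac12e^{y/2}\cdot4Te^{-y}\,dy\le5T .
$$

Integrating out the tapes of layer $0$, then those of layer $1$, and so on gives

$$
\mathbb E\Big[\exp\Big(\frac1{148}\sum_{s,a}\xi^{\mathbf R}(s,a)\Big)\Big]\le(5T)^{SA}.
$$

There are at most $e^{3SA\iota^2}$ lists. By Markov's inequality and a union bound, with probability at least $1-1/T$, every list satisfies

$$
\sum_{s,a}\xi^{\mathbf R}(s,a)\le148\big(SA\log(5T)+3SA\iota^2+\log T\big)\lesssim SA\iota^2.\tag{11}
$$

Let $\xi$ be these variables for the realized list, whose queries are those of the ideal run.

**Step 6: Answers.** Suppose that (10) and (11) hold. Consider a query $x$ at $(s,a)$ with $n>0$. Write $p=P(\cdot\mid s,a)$, $v=\mathrm{Var}_p(x)$, and $\xi=\xi(s,a)$. The definition of $\mathrm{dev}$ gives

$$
\Big[px-\frac v8-\frac{2L}n\Big]_+\le\widetilde G\le px,\qquad
px-\frac v4-\frac{\beta+\xi}n\le G(\beta)\le\Big[px-\frac v8-\frac{\beta-\xi}n\Big]_+ .
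$$

The answer is at most $\widetilde G\le px$, which is the first inequality in (7). No doubling occurs once $\beta\ge\xi+2L$, so $\beta\le2\xi+4L$ throughout. Since $n\ge N/8\ge\iota$,

$$
px-G(\beta)\le\frac v4+\frac{3\xi+4L}n\le\frac v4+\frac{6\xi+8L}{n+\iota}.
$$

If $n=0$, the answer is zero and its error lies in $[0,1]$, so the same bound holds. Taking $w=6\xi+8L$ proves (7). The four failure events have total probability at most $4/T$. ∎

### Proof of Lemma 5.5

**Weights.** A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb E[e^{\pm\varepsilon(X-p)}]\le e^{\varepsilon^2p}$. The conditional visit probabilities of $s$ sum to $T_0d(s)$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2Se^{-\iota}\ge1-1/T$, all states satisfy

$$
\Big|\frac{C(s)}{T_0}-d(s)\Big|\le\varepsilon d(s)+\frac\iota{\varepsilon T_0}\le\varepsilon d(s)+Hc,
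$$

where the last step uses (5). It follows that $d\le\bar d$ and $(1-\varepsilon)\bar d\le(1+\varepsilon)d+2Hc$. Hence $\bar d-d\le2\varepsilon\bar d+2Hc$, which is the first claim.

**Lower bound on $U_m$.** Work on the event of Lemma 5.4. Let $g(s)=c/\bar d(s)$. Then $g\le1/H$, so $V^\pi(\cdot\,;g)\le1$ for every $\pi$. Also

$$
r_m(s)\ge\frac\kappa{\kappa+C(s)}=\frac c{c+C(s)/T_0}\ge g(s).
$$

By (7), $1-\mathsf B(s,a;1-U_m)\ge PU_m(s,a)$. Backward induction now gives $U_m\ge V^\pi(\cdot\,;g)$ for every $\pi$ and $m$. Therefore

$$
\kappa\max_\pi\sum_s\frac{q^\pi(s)}{\bar d(s)}\le\sum_{m=1}^{T_0}U_m(s_0).\tag{12}
$$

**Upper bound on $U_m$.** Let $\chi_m(s,a)=r_m(s)+u_m(s,a)+\frac14\mathbb VU_m(s,a)$. For the action $a$ that $\nu_m$ takes at $s$, (7) gives $U_m(s)-PU_m(s,a)\le\chi_m(s,a)$. Apply (1) to $U_m$ and to $U_m^2$, and use $0\le U_m\le1$. This gives

$$
U_m(s_0)\le\langle q^{\nu_m},\chi_m\rangle,\qquad
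\langle q^{\nu_m},\mathbb VU_m\rangle\le\sum_{s,a}q^{\nu_m}(s,a)\big(U_m(s)^2-(PU_m(s,a))^2\big)\le2\langle q^{\nu_m},\chi_m\rangle .
$$

Substituting the second inequality into the definition of $\chi_m$ gives $\langle q^{\nu_m},\chi_m\rangle\le2\langle q^{\nu_m},r_m+u_m\rangle$.

By (8) and $\kappa\ge A\iota$, we have $\kappa+\sum_an_m(s,a)\gtrsim1+\sum_{k<m}q^{\nu_k}(s)$. Applying (9) to each state for $r_m$ and to each pair for $u_m$ yields

$$
\sum_mU_m(s_0)\lesssim\kappa S\iota+SA\iota^3\lesssim\kappa S\iota^2 .
$$

Together with (12), this proves the second claim. ∎

### Proof of Theorem 5.1

If $\rho=1$, the bound is at least $HT$. Otherwise $\rho^3T=SK\log K$. Since $d_m=\bar d_m=q^{\pi_m}$, both bias terms in (6) have mean zero, and $\Gamma_m\le S$. Lemmas 5.3 and 5.6 with $\tau=1$ and $\log A=2\log K$ give

$$
\mathrm{Reg}_T\le\rho HT+\frac{2H\log K}\eta+\frac{\eta HSKT}{2\rho}=3\rho HT .
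$$

This is the stated bound. ∎

### Proof of Theorem 5.2

We show that $\mathrm{Reg}_T\lesssim\varepsilon HT\iota^3$, using (5) throughout. Since $H\le S$, we have $SK/(\varepsilon H)\le\tau\le2SK/(\varepsilon H)$.

The first phase, the last incomplete block, and the probes together cost at most $H(T_0+\tau+\rho T)\lesssim\varepsilon HT$. Failure of Lemma 5.5 contributes at most $5H\le5\varepsilon HT$. Condition on an outcome of the first phase for which that lemma holds.

By Lemmas 5.3 and 5.5, $\mathbb E[\mathrm{BIAS}_2]\le0$ and

$$
\mathbb E[\mathrm{BIAS}_1]\lesssim T\big(\varepsilon H+Hc\,S\iota^2\big)\lesssim\varepsilon HT\iota^3 .
$$

Each $y_t$ has at most one nonzero entry, of size at most $K/(\varepsilon c)\le\varepsilon T$. Hence $\mathrm{REG}\le\varepsilon T^2$ always, and failure of Lemma 5.4 contributes at most $4\varepsilon T$ to $\mathbb E[\mathrm{REG}]$. The bound of Lemma 5.6 is nonnegative, so we may take its expectation without restricting to the good event. Lemma 5.3 and $\Gamma_m\lesssim S\iota^2$ give

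$$
\begin{aligned}
\mathbb E[\mathrm{REG}]
&\lesssim\varepsilon T+\frac{\tau H\iota}\eta+\eta T\Big(H^2+\frac{HSK\iota^2}{\rho\tau}\Big)+\frac{SA\iota^3}\eta\\
&\lesssim\frac{HSK\iota}{\varepsilon^2}+\varepsilon HT\iota^2+\frac{HSA\iota^3}\varepsilon
\ \lesssim\ \varepsilon HT\iota^3 .
\end{aligned}
$$

Substituting into (6) and recalling the definition of $\varepsilon$ proves the theorem. ∎

## Appendix B Proofs deferred from Section 6

### Proof of Theorem 6.1

**Common structure.** Let $D=\lfloor(H-1)/2\rfloor$ and $k=\lfloor S/(2D)\rfloor$. Then $H/4\le D\le H/2$ and $S/4\le kD\le S/2$. Besides $s_0$, there are three kinds of states.

- Each of the layers $1,\dots,D$ has $k$ *decision states*.
- Each of the layers $D+1,\dots,H-1$ has one *good state*. There are at least $H/3$ such layers.
- Each of the layers $1,\dots,H-1$ has one *bad state*.

This uses at most $kD+2H\le S$ states, and any remaining states are unreachable.

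From $s_0$, the learner moves to a uniform decision state of layer $1$. Good states lead to good states and bad states to bad states, until the episode ends. An action at a decision state either *fails* or *continues*. Failure leads to the next bad state. Continuation leads to a uniform decision state of the next layer, or from layer $D$ to the first good state.

At good states, arm $1$ beats every other arm with probability one, so the action $(1,1)$ has loss $1/(2K)\le1/4$. All preferences that we do not specify are $1/2$. In particular, every action at a bad state has loss $1/2$, and reaching the good states saves at least $H/12$.

Fix a set $\mathcal Z\subseteq\mathcal A$ with $|\mathcal Z|\ge2$. Each decision state $s$ independently receives a label $z(s)$, which is $0$ with probability $1/2$ and is otherwise uniform on $\mathcal Z$. We bound the regret averaged over the labels. Define

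$$
\mathrm{err}(\pi)=\frac1k\sum_{s:\,z(s)\ne0}\big(1-\pi(z(s)\mid s)\big)\le D .
$$

Let $\mathbb P_{s,z}$ be the joint law of the other labels and the whole interaction given $z(s)=z$, and let

$$
I_s=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathrm{KL}(\mathbb P_{s,0}\,\|\,\mathbb P_{s,z}).
$$

Pinsker's inequality and Jensen's inequality give

$$
\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathbb E_{s,z}[\mu_t(z\mid s)]\le\frac1{|\mathcal Z|}+\sqrt{I_s/2}.
$$

Hence $s$ contributes at least $\frac1{2k}(\frac12-\sqrt{I_s/2})$ to $\mathbb E[\mathrm{err}(\mu_t)]$. Applying Jensen's inequality over the decision states, we obtain

$$
\frac1{kD}\sum_sI_s\le\frac18\quad\Longrightarrow\quad\mathbb E[\mathrm{err}(\mu_t)]\ge\frac D8\ \text{ for every }t.\tag{13}
$$

Finally, let $\Delta=Q^\star-V^\star\ge0$ be the optimality gaps of an instance. By (1), the regret of one episode of $\pi$ is $\langle q^\pi,\Delta\rangle$.

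**Hidden preferences.** Let $\alpha=\frac18\min\{1,(SK/T)^{1/3}\}$ and $\mathcal Z=\{(i,i):i\in[K]\}$. At decision states, the actions $(i,i)$ continue and all other actions fail. This kernel does not depend on the labels, so it can be given to the learner.

If $z(s)=(i,i)$, arm $i$ beats every other arm at $s$ with probability $1/2+\alpha$. Its Borda score then exceeds all others by $\alpha$. A failing action has gap at least $H/12$. At a state with a nonzero label, every action other than $z(s)$ therefore has gap at least $\alpha$.

If $\pi$ fails with probability at most $1/2$, it visits each decision state with probability at least $1/(2k)$. Otherwise its regret is at least $H/24\ge\alpha D/2$. In both cases,

$$
\langle q^\pi,\Delta\rangle\ge\frac\alpha2\,\mathrm{err}(\pi).\tag{14}
$$

Let $F_s$ count the failing actions played at $s$, and let $F=\sum_sF_s$. If $\mathbb E[F]\ge\alpha T$, the regret is at least $\alpha HT/12$.

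Suppose instead that $\mathbb E[F]<\alpha T$. The laws $\mathbb P_{s,0}$ and $\mathbb P_{s,(i,i)}$ differ only through the failing comparisons at $s$ that involve arm $i$. Each contributes $-\frac12\log(1-4\alpha^2)\le4\alpha^2$ to the divergence, and each involves two arms. The chain rule and $\Pr(z(s)=0)=1/2$ give

$$
I_s\le\frac{8\alpha^2}K\mathbb E_{s,0}[F_s]\le\frac{16\alpha^2}K\mathbb E[F_s],\qquad
\frac1{kD}\sum_sI_s\le\frac{64\alpha^3T}{SK}\le\frac18 .
$$

By (13) and (14), the regret is at least $\alpha DT/16\ge\alpha HT/64$. This proves the first claim.

**Hidden transitions.** Now let $\alpha=\frac18\min\{1,\sqrt{SA/T}\}$ and $\mathcal Z=\mathcal A$. All preferences at decision states are $1/2$. Every action fails with probability $1/H$, except that the action $z(s)$ at a state with a nonzero label fails with probability $(1-\alpha)/H$.

From any decision state, every policy reaches the good states with probability at least $1-D/H\ge1/2$. Thus continuing is better than failing by at least $H/24$ in optimal value. Each decision state is visited with probability between $1/(2k)$ and $1/k$. At a state with a nonzero label, every action other than $z(s)$ has gap at least $\alpha/24$. Therefore

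$$
\langle q^\pi,\Delta\rangle\ge\frac\alpha{48}\,\mathrm{err}(\pi).
$$

The inequality $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$ shows that each play of $z$ at $s$ contributes at most $2\alpha^2/H$ to $\mathrm{KL}(\mathbb P_{s,0}\,\|\,\mathbb P_{s,z})$. The expected number of visits to $s$ is at most $T/k$, and $kH\ge2kD\ge S/2$. Hence

$$
I_s\le\frac{2\alpha^2T}{AkH}\le\frac{4\alpha^2T}{SA}\le\frac18 .
$$

By (13), the regret is at least $\alpha DT/384\gtrsim H\min\{T,K\sqrt{ST}\}$. The first construction also applies to a learner that is not given $P$. Taking the larger of the two bounds proves the second claim. ∎

## Appendix C Concentration inequalities

We use two standard results. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$. Bernstein's inequality concerns $n$ i.i.d. variables in $[0,1]$ with variance at most $v$. It states that, with probability at least $1-2e^{-y}$, their average is within $\sqrt{2vy/n}+2y/(3n)$ of their mean.

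**Lemma C.1.** *Let $\hat p$ be the empirical distribution of $n\ge1$ independent draws from $p$, and let $x$ be a fixed function with values in $[0,1]$. Then $\Pr(\mathrm{dev}(\hat p,x)>74y)\le4e^{-y}$ for every $y>0$.*

*Proof.* Let $v=\mathrm{Var}_p(x)$ and $x'=(x-px)^2$. Both $x$ and $x'$ take values in $[0,1]$ and have variance at most $v$. Moreover,

$$
\mathrm{Var}_{\hat p}(x)-v=(\hat px'-px')-(\hat px-px)^2 .
$$

Apply Bernstein's inequality to $x$ and $x'$, and use $|\hat px-px|\le1$. With probability at least $1-4e^{-y}$,

$$
|\hat px-px|+|\mathrm{Var}_{\hat p}(x)-v|\le3\sqrt{\frac{2vy}n}+\frac{2y}n\le\frac v{16}+\frac{74y}n ,
$$

where the last step is the AM–GM inequality. ∎
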